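# Order barriers for the estimation of the Shapley effects of Gaussian inputs with small variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broto, Bachoc, Depecker and Martinez estimate the Shapley effects of a model with $p$ inputs of law $\mathcal N(\mu,\Sigma/a)$ by those of a linear approximation. As $a\to\infty$, their error is $O(1/a)$ with one gradient or $2p$ values of the model, and $O(1/\sqrt a)$ with a linear regression. We study how many runs of the model any estimator needs in order to do better. The parameters $\mu,\Sigma,a$ are known and $\Sigma$ is non-singular. The model is $\mathcal C^{2r+1}$, has polynomial growth and has a non-zero gradient at $\mu$. For fixed $r$ and large $p$, the minimal cost of the worst-case rate $a^{-r}$ is asymptotically $p^{r-1}/(r-1)!$ gradients, or $p^r/r!$ exact values, or $2p^r/r!$ values known to within $a^{-r-1/2}$. With an i.i.d. sample, it is exactly $\binom{p+2r}{2r}$. The lower bounds cover non-linear and randomized estimators. For values taken at adaptively chosen points, they require a rank condition that holds for every diagonal $\Sigma$ and for almost every $\Sigma$.

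## 1 Introduction

The Shapley effects [Ow14] share the variance of the output of a model among its possibly dependent inputs. Their general estimators [SNS16, BBD18] require many runs of the model, whereas a closed formula is available for Gaussian inputs and a linear model [OP17].

Broto, Bachoc, Depecker and Martinez [BBDM20] use this formula for non-linear models whose $p$ Gaussian inputs have variances of order $1/a$. They prove that the error is $O(1/a)$ for the first-order Taylor polynomial and for central finite differences, and $O(1/\sqrt a)$ for a linear regression on a sample. They also give a model for which the error of the Taylor polynomial is of exact order $1/a$. This leaves open whether the same runs could be used better, and what a higher rate costs. The present paper addresses both questions.

First, the three approximations have the optimal rate over wide ranges of budgets. The rate $1/a$ cannot be improved with $p$ gradients, nor with fewer than $p(p+3)/2$ values at points fixed in advance. The rate $1/\sqrt a$ cannot be improved with fewer than $(p+1)(p+2)/2$ sample points.

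Second, for each integer $s\ge1$, we find the cost of the rate $a^{-s/2}$ for $\mathcal C^{s+1}$ models. We find it exactly for samples, and to leading order in $p$ for the other kinds of runs. Adaptively chosen values are covered under a generic condition on the covariance matrix. Although the rate $a^{-r}$ involves derivatives of order $2r-1$, about $p^r/r!$ exact values are necessary and sufficient. This number doubles when the values carry errors of the size of the Taylor remainder.

Several of our tools come from earlier work.

- Computing sensitivity indices from a polynomial chaos expansion is classical [Su08]. So is the use of Gaussian priors against adaptive and randomized algorithms [TWW88].
- Our algebraic lower bounds adapt the dimension bound for cubature formulas [St71] and Möller's rank and parity arguments [Mö76, Mö79]. Those results concern linear formulas that are exact on polynomials. Here the estimator is arbitrary and its nodes may merge or go to infinity. Our results show that the rank argument survives this, as commutator arguments do for border rank [Sr83], while the parity bound survives for inexact values and fails for exact ones.
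- Shrinking the nodes towards the mean is the idea of the scaled unscented transform [Ju02]. Our finite difference scheme is a real, explicit analogue of the symmetric power construction of Flavi, Jelisiejew and Michałek [FJM24, Example 1.9].

The recent lower bounds of [UM26] concern a different problem, the exact Shapley values of games with bounded interaction order.

Section 2 recalls the Shapley effects, Section 3 states the results and Section 4 concludes. The proofs are in the appendices.

## 2 The Shapley effects

Let $p\ge2$, let $X$ be a random vector in $\mathbb R^p$, and let $Y=f(X)$ have a finite non-zero variance. With $-i=[1:p]\setminus\{i\}$, the Shapley effect of $X_i$ is

$$
\eta_i(X,f)=\frac1{p\operatorname{Var}Y}\sum_{u\subset -i}\binom{p-1}{|u|}^{-1}\Big(\operatorname{Var}\mathbb E(Y|X_{u\cup\{i\}})-\operatorname{Var}\mathbb E(Y|X_u)\Big).\tag{1}
$$

Every term is non-negative, and the $p$ effects sum to one.

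From now on, $X=\mu+\sigma\Sigma^{1/2}Z$, where $Z\sim\mathcal N(0,I_p)$, $\Sigma$ is positive definite and $\sigma=a^{-1/2}$. We write

$$F(y)=f(\mu+\Sigma^{1/2}y),\qquad g(z)=F(\sigma z).$$

For functions, $\langle\phi,\psi\rangle=\mathbb E(\phi(Z)\psi(Z))$ and $\|\cdot\|$ is the associated norm. Let $\mathcal P_m$ be the space of polynomials of degree at most $m$, which has dimension $\binom{p+m}m$. Let $\mathcal H_k$ be the orthogonal complement of $\mathcal P_{k-1}$ in $\mathcal P_k$. It is spanned by the monic Hermite polynomials $H_\alpha$ with $|\alpha|=k$. We have $g=\sum_\alpha c_\alpha H_\alpha/\alpha!$, where $c_\alpha=\langle g,H_\alpha\rangle$.

Let $\Pi_u$ be the conditional expectation given $(\Sigma^{1/2}Z)_u$. Then

$$
\eta_i(X,f)=\eta_i(g):=\frac{\langle g,A_ig\rangle}{\operatorname{Var}g(Z)},\qquad A_i=\frac1p\sum_{u\subset-i}\binom{p-1}{|u|}^{-1}(\Pi_{u\cup\{i\}}-\Pi_u).\tag{2}
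$$

The operator $A_i$ is bounded, self-adjoint, independent of $\sigma$, and zero on constants. It preserves each $\mathcal H_k$, because in suitable orthonormal coordinates $\Pi_u$ either fixes or annihilates each $H_\alpha$. In particular, the Shapley effects of a known polynomial are obtained by linear algebra, with no further run of the model.

## 3 Approximation of a model from a fixed number of runs

### 3.1 Introduction and notation

We fix $\mu$ and $\Sigma$ and let $a\to\infty$. This is a special case of the setting of [BBDM20], so our lower bounds also apply there.

For an integer $s\ge1$ and for $K\geq1$, let $\mathcal F_s(K)$ be the set of $f\in\mathcal C^{s+1}(\mathbb R^p)$ such that:

- $|f(x)|\le K(1+\|x\|^K)$ for all $x$;
- the partial derivatives of order at most $s+1$ are bounded by $K$ on $B(\mu,1)$;
- $\|Df(\mu)\|\ge1/K$.

A *method with $N$ runs* knows $\mu,\Sigma,a$ and may use a random seed. It chooses points $x_1,\dots,x_N$ successively, as measurable functions of the seed and of the previous outputs, and then returns a measurable estimate $\widehat\eta$. The number $N$ does not depend on $a$. The method is *non-adaptive* if its points do not depend on the outputs. We consider four kinds of runs.

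- **Gradients.** The output is $(f(x_j),Df(x_j))$.
- **Exact values.** The output is $f(x_j)$.
- **Inexact values.** The output is $f(x_j)+\varepsilon_j$, for unknown numbers $|\varepsilon_j|\le a^{-(s+1)/2}$. This is the size of the Taylor remainder of order $s$ at one standard deviation from $\mu$.
- **Sample.** The $x_j$ are independent copies of $X$, and the output is $f(x_j)$.

A method has *order $s$* if, for every $K$,

$$
\lim_{C\to\infty}\ \limsup_{a\to\infty}\ \sup_{f\in\mathcal F_s(K)}\mathbb P\big(\|\widehat\eta-\eta(X,f)\|>Ca^{-s/2}\big)=0 .
$$

For inexact values, the supremum is also over the $\varepsilon_j$.

A method is *limited to the rate $a^{-\gamma}$ by degree $m$* if there are $c>0$ and $K$ such that, for all large $a$, some $f\in\mathcal P_m\cap\mathcal F_m(K)$ satisfies

$$\mathbb P\big(\|\widehat\eta-\eta(X,f)\|\ge ca^{-\gamma}\big)\ge c.$$

Such an $f$ belongs to every $\mathcal F_s(K)$, so the method has no order $s>2\gamma$.

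**Remark 1.** No method has an error that is $o(a^{-s/2})$ in probability uniformly on each $\mathcal F_s(K)$. Thus order $s$ is the most that one can ask on these classes.

The next assumption is used only in lower bounds for values at adaptively chosen points.

**Assumption 1.** The map $\beta\mapsto\eta(X,x\mapsto\beta^Tx)$ has a differential of rank $p-1$ at some $\beta\neq0$.

It holds for diagonal $\Sigma$, where $\eta_i=\beta_i^2\Sigma_{ii}/\sum_j\beta_j^2\Sigma_{jj}$. The minors of the differential are rational in $(\beta,\Sigma)$, so it also holds for all $\Sigma$ outside a proper algebraic set.

Each statement containing the symbol $d$ covers two cases:

- $d=0$: the method is non-adaptive and $\Sigma$ is arbitrary;
- $d=1$: the method may be adaptive and $\Sigma$ satisfies Assumption 1.

Throughout, $r=\lceil s/2\rceil$.

### 3.2 Theoretical results

#### 3.2.1 Taylor polynomial and gradients

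Except for samples, our estimators have the form

$$
\widehat\eta=\eta(\widehat g),\qquad \widehat g=\sum_{1\le|\alpha|\le r}\widehat c_\alpha H_\alpha/\alpha!,\tag{3}
$$

with an arbitrary value if $\widehat g=0$. For order $s$, it is enough to know the numbers

$$
\widetilde c_\alpha=\sum_{j=0}^{r-|\alpha|}\frac{\sigma^{|\alpha|+2j}}{2^jj!}\,\Delta^j\partial^\alpha F(0),\tag{4}
$$

where $\Delta$ is the Laplacian. The case $r=1$ is the Taylor approximation of [BBDM20].

Let $v_1,\dots,v_{p+1}$ be the vertices of a regular simplex, normalized so that $\sum_i v_i=0$ and $\sum_i v_iv_i^T=I_p$. We approximate $\partial_l$ and $\Delta$ by

$$
D_{h,l}G(y)=\frac1h\sum_i(v_i)_l\,G(y+hv_i),\qquad \Delta_hG(y)=\frac2{h^2}\sum_i\big(G(y+hv_i)-G(y)\big).\tag{5}
$$

Both operators take a single step along the same vectors. A Laplacian therefore costs no more than a first derivative when the operators are composed.

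**Proposition 1.** *Consider gradient runs, with any $\Sigma$.*

1. *There is a deterministic non-adaptive method of order $s$ with $\binom{p+r}{r-1}$ runs. For $s=3$, there is one with $p+1$ runs.*
2. *Every method, adaptive or not, with $N<\binom{p+r-1}{r-1}$ runs is limited to the rate $a^{-(r-1)}$ by degree $2r-1$.*

Hence $p$ gradients give the same rate $a^{-1}$ as a single one, while $p+1$ give $a^{-3/2}$ and $p+2$ give $a^{-2}$.

#### 3.2.2 Finite difference approximation

With exact values, we apply (5) to $F$ itself.

**Proposition 2.** *Consider exact values.*

1. *There is a deterministic non-adaptive method of order $s$ with $\binom{p+r+1}r-1$ runs.*
2. *Every method with $N<\binom{p+r}r-1-dr$ runs is limited to the rate $a^{-(r-1)}$ by degree $2r-1$.*
3. *Every method of order $2r$ satisfies*
$$N\ge\binom{p+r}r+\binom{p+r-3}{r-1}-1-dr .$$

For fixed $r\geq2$, the bounds in parts 1 and 3 differ by $O(p^{r-2})$. They thus determine the first two terms of the minimal cost. For the rate $a^{-2}$, they differ by at most five runs in every dimension.

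This method takes steps much smaller than the standard deviations, and so amplifies numerical errors. The next proposition gives the cost of avoiding this. A *cubature formula of degree $m$* is an identity $\mathbb E\phi(Z)=\sum_zw_z\phi(z)$ on $\mathcal P_m$, with finitely many nodes $z$ and real weights $w_z$. Let

$$M_r=\sum_{j=0}^r\binom{p+1}j\binom{2r-j}j=\frac{p^r}{r!}+O(p^{r-1}).$$

**Proposition 3.** *Consider inexact values.*

1. *A cubature formula of degree $s+1$ with $N$ nodes gives a deterministic non-adaptive method of order $s$ with $N$ runs. One can take $N\le M_r$ for odd $s$, and $N\le 2M_r$ for even $s$. The $2p$ central differences whose steps are the standard deviations have order $2$.*
2. *Every method of order $2r$ satisfies $N\ge2\binom{p+r-1}r-2d$.*

Thus the finite difference estimator of [BBDM20] uses exactly the minimal number of runs among non-adaptive methods of order 2 with inexact values. With exact values, that minimum is $p+1$.

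#### 3.2.3 Regression

For samples, the threshold is exact for all $p$ and $s$.

**Proposition 4.** *Consider a sample of size $N$, with any $\Sigma$.*

1. *If $N\ge\binom{p+s}s$, the Shapley effects of the least squares polynomial of degree $s$ form a method of order $s$.*
2. *If $N<\binom{p+s}s$, every method is limited to the rate $a^{-(s-1)/2}$ by degree $s$.*

The next two corollaries follow directly from Propositions 1 to 4. We call $a^{-s/2}$ the *optimal rate* for $N$ runs if some method has order $s$ and every method is limited to that rate by degree $s+1$.

**Corollary 1.** *The optimal rate is:*

- *$a^{-r}$ for $\binom{p+r}{r-1}\le N<\binom{p+r}r$ gradients;*
- *$a^{-r}$ for $\binom{p+r+1}r-1\le N<\binom{p+r+1}{r+1}-1-d(r+1)$ exact values;*
- *$a^{-s/2}$ for $\binom{p+s}s\le N<\binom{p+s+1}{s+1}$ sample points.*

**Corollary 2.** *Fix $s$ and let $p\to\infty$, in either case $d=0$ or $d=1$. The minimal number of runs of a method of order $s$ is asymptotically equivalent to:*

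| | gradients | exact values | inexact values | sample |
|---|---|---|---|---|
| $s=2r-1$ | $p^{r-1}/(r-1)!$ | $p^r/r!$ | $p^r/r!$ | $p^{2r-1}/(2r-1)!$ |
| $s=2r$ | $p^{r-1}/(r-1)!$ | $p^r/r!$ | $2p^r/r!$ | $p^{2r}/(2r)!$ |

The limit in $a$ is taken first, and the constants in the error bounds may depend on $p$ and $\Sigma$.

### 3.3 Numerical values

The following table evaluates our bounds on the minimal number of non-adaptive runs for $p=20$. The entry 463 uses the formula of degree 5 with $p^2+3p+3$ nodes in [LD04].

| rate | gradients | exact values | inexact values | sample |
|---|---|---|---|---|
| $a^{-1}$ | 1 | 21 | 40 | 231 |
| $a^{-2}$ | 21 to 22 | 249 to 252 | 420 to 463 | 10 626 |
| $a^{-3}$ | 231 to 253 | 1960 to 2023 | 3080 to 5392 | 230 230 |

The regression experiment of [BBDM20] has $p=4$ and $N=40$. For such a sample the optimal rate is $a^{-3/2}$, and a cubic regression attains it. Twenty exact values at chosen points already give $a^{-2}$.

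## 4 Conclusion

The three linear approximations of [BBDM20] are the first steps of three scales of rates. We located all the steps exactly for samples, and to leading order in the dimension for gradients and for values.

Two questions remain. Outside the sample case, we obtained the exact minimal number of runs only for the lowest orders. Also, we do not know whether Assumption 1 holds for every positive definite $\Sigma$. If it does, all our lower bounds cover adaptive methods without restriction.

# Appendices

The symbols $C_{\sup}$ and $C_{\inf}$ denote positive finite constants, independent of $\sigma$, which may change from line to line. We take $\sigma$ small. A run of $f$ at $x$ is equivalent to a run of $g$ at the *node* $z=\sigma^{-1}\Sigma^{-1/2}(x-\mu)$.

## A Proofs of the upper bounds

All estimates in this section are uniform over $\mathcal F_s(K)$. For $0\le m\le s$, let $g_m$ be the Taylor polynomial of degree $m$ of $g$ at $0$. On any fixed ball, $g-g_m$ and its gradient are $O(\sigma^{m+1})$. Moreover,

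$$\|g-g_m\|=O(\sigma^{m+1}).\tag{6}$$

Indeed, $|g-g_m|(z)\le C_{\sup}(\sigma\|z\|)^{m+1}$ for $\|z\|\le C_{\inf}/\sigma$. Outside this ball, polynomial growth and the Gaussian tail give a contribution smaller than any power of $\sigma$. Taking $m=1$ in (6) shows that $C_{\inf}\sigma^2\le\operatorname{Var}g(Z)\le C_{\sup}\sigma^2$.

**Lemma 1.** *Suppose that, for $1\le|\alpha|\le r$ and $m=s+1-|\alpha|$,*

$$\widehat c_\alpha=\langle g_m,H_\alpha\rangle+O(\sigma^{m+1}).\tag{7}$$

*Then the estimator (3) has error $O(\sigma^s)$.*

*Proof.* Let $1\le k\le r$. By (6), the component of $g$ in $\mathcal H_k$ has norm $O(\sigma^k)$. By (6) and (7), it differs from that of $\widehat g$ by $O(\sigma^{s+2-k})$, and $s+2-k\ge k$. The projection of $g$ on the orthogonal complement of $\mathcal P_r$ has squared norm $O(\sigma^{2r+2})=O(\sigma^{s+2})$.

Since $A_i$ preserves each $\mathcal H_k$, there are no cross terms between different degrees in (2). Replacing $g$ by $\widehat g$ therefore changes the numerator and the denominator by $O(\sigma^{s+2})$. Both are $O(\sigma^2)$, and the denominator is at least $C_{\inf}\sigma^2$. ∎

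**Proof of Proposition 2, part 1.** For a polynomial $\phi$, we have $\langle\phi,H_\alpha\rangle=\mathbb E\,\partial^\alpha\phi(Z)$ and $\mathbb E\phi(Z)=\sum_j\Delta^j\phi(0)/(2^jj!)$. With $m=s+1-|\alpha|$, the condition $|\alpha|+2j\le m$ is equivalent to $|\alpha|+j\le r$. Hence $\langle g_m,H_\alpha\rangle=\widetilde c_\alpha$.

On polynomials, $D_{h,l}$ equals $\partial_l$ plus derivatives of order at least 2, and $\Delta_h$ equals $\Delta$ plus derivatives of order at least 3. Write $D_h^\alpha=\prod_lD_{h,l}^{\alpha_l}$ and $k=|\alpha|+2j$. Then $\Delta_h^jD_h^\alpha$ agrees with $\Delta^j\partial^\alpha$ on $\mathcal P_k$.

The number $\Delta_h^jD_h^\alpha G(0)$ is $h^{-k}$ times a fixed linear combination of values of $G$ at the points

$$h\sum_in_iv_i,\qquad n\in\mathbb N^{p+1},\quad|\alpha|\le|n|\le|\alpha|+j.\tag{8}$$

By Taylor's theorem, it equals $\Delta^j\partial^\alpha G(0)+O(h)$ when $G$ is $\mathcal C^{k+1}$.

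In (4), we have $k\le2r-1\le s$. Taking $G=F$ and $h=\sigma^s$ gives $\widehat c_\alpha=\widetilde c_\alpha+O(\sigma^{s+1})$, which implies (7). All the points used have $1\le|n|\le r$, so there are at most $\binom{p+r+1}r-1$ of them. ∎

**Proof of Proposition 1, part 1.** Write $\alpha=\alpha'+e_l$, where $e_l$ is a canonical basis vector. Apply the previous argument to $G=\partial_lF$ and $\alpha'$. The points (8) now have $|n|\le r-1$, so there are at most $\binom{p+r}{r-1}$ of them.

For $s=3$, take the nodes $z_i=\sqrt{p+1}\,v_i$. With equal weights, they form a cubature formula of degree 2. Let

$$\widehat c_\alpha=\frac1{p+1}\sum_i\partial_lg(z_i)H_{\alpha'}(z_i).$$

For $m=4-|\alpha|$, the polynomial $(\partial_lg_m)H_{\alpha'}$ has degree at most 2 and mean $\langle g_m,H_\alpha\rangle$. Replacing $g$ by $g_m$ changes $\widehat c_\alpha$ by $O(\sigma^{m+1})$, so (7) holds. ∎

The next lemma uses the symmetries of the simplex, as in [My68]. After symmetrization, its number of nodes has the leading term that Hinrichs and Novak [HN07] obtained in degrees 5 and 7 and conjectured in all odd degrees. It serves only as a tool here, and we make no priority claim for it.

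**Lemma 2.** *There is a cubature formula of degree $2r$ with at most $M_r$ nodes.*

*Proof.* Take the nodes $\sum_in_iv_i$, where $n\in\mathbb N^{p+1}$ has $j\le r$ non-zero entries and $|n|\le2r-j$. There are $M_r$ such vectors $n$. By linear duality, weights exist if every $\phi\in\mathcal P_{2r}$ vanishing on the nodes has mean zero.

Averaging $\phi$ over the isometries of the simplex preserves its mean and its vanishing on the nodes. We may thus assume that $P(n)=\phi(\sum_in_iv_i)$ is a symmetric polynomial on $\mathbb R^{p+1}$. It satisfies $\sum_i\partial_iP=0$. We show that $P=0$.

Otherwise, let $j$ be minimal such that $P_j=P(n_1,\dots,n_j,0,\dots,0)$ is not identically zero. We have $j\ge1$, since $P(0)=0$. At a point $(n_1,\dots,n_{j-1},0,\dots,0)$, the polynomial $P$ and its first $j-1$ partial derivatives vanish. The other partial derivatives are equal by symmetry and sum to zero, so they vanish too.

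Thus $n_j^2$ divides $P_j$, and by symmetry so does $(n_1\cdots n_j)^2$. The quotient has degree at most $2r-2j$ and vanishes on

$$(1,\dots,1)+\{n\in\mathbb N^j:|n|\le2r-2j\}.$$

This set is unisolvent for that degree. Hence $P_j=0$, a contradiction. ∎

**Proof of Proposition 3, part 1.** Given a formula of degree $s+1$, let

$$\widehat c_\alpha=\sum_zw_z\,(g(z)+\varepsilon_z)\,H_\alpha(z).$$

For $m=s+1-|\alpha|$, the formula is exact on $g_mH_\alpha$. At the nodes, both $g-g_m$ and $\varepsilon_z$ are $O(\sigma^{m+1})$. This proves (7).

Lemma 2 provides the formula for odd $s$. Averaging it with its image under $z\mapsto-z$ gives degree $2r+1$, as required for even $s$.

Finally, let $s=2$. Central differences with steps $\sigma\sqrt{\Sigma_{ii}}$ and errors at most $\sigma^3$ give $Df(\mu)$ up to $O(\sigma^2)$. By (4), this yields (7). ∎

**Proof of Proposition 4, part 1.** The nodes are independent standard Gaussian vectors, whatever $\sigma$ is. A non-zero polynomial is almost surely non-zero at $Z$. Adding the nodes one at a time shows that evaluation at the nodes is almost surely injective on $\mathcal P_s$. Its pseudo-inverse has a finite norm, whose law depends neither on $\sigma$ nor on $f$.

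The least squares fit $\widehat g$ reproduces $\mathcal P_s$, so $\|\widehat g-g_s\|=O_{\mathbb P}(\sigma^{s+1})$. By (6), the same bound holds for $\|\widehat g-g\|$. The numerator and the denominator in (2) ignore constants, and $\|g-\mathbb Eg(Z)\|=O(\sigma)$. They therefore change by $O_{\mathbb P}(\sigma^{s+2})$, which proves the result. ∎

## B Proofs of the lower bounds

### B.1 Reduction to a linear problem

Let $\ell\in\mathcal H_1\setminus\{0\}$. By (2), as $\|\phi\|\to0$,

$$
\eta_i(\ell+\phi)=\eta_i(\ell)+\langle b_{\ell,i},\phi\rangle+O(\|\phi\|^2),\qquad b_{\ell,i}=\frac{2(A_i\ell-\eta_i(\ell)\ell)}{\|\ell\|^2}\in\mathcal H_1.\tag{9}
$$

**Lemma 3.** *For every $\Sigma$, the linear forms $b_{\ell,i}$ span $\mathcal H_1$ as $\ell$ and $i$ vary.*

*Proof.* Suppose that $w\in\mathcal H_1\setminus\{0\}$ is orthogonal to all of them. For $\ell\notin\mathbb Rw$, the map $t\mapsto\eta(\ell+tw)$ is then constant. Letting $t\to\infty$ gives $\eta(\ell)=\eta(w)$, so $\eta$ is constant on $\mathcal H_1\setminus\{0\}$.

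For $f(x)=x_i$, the term $u=\emptyset$ contributes $1/p$ to (1). The term $u=-i$ is positive, because $\Sigma$ is non-singular. All the components of the constant vector $\eta$ would thus exceed $1/p$, which is impossible. ∎

Call a finite set $\mathcal S$ of pairs $(\ell,i)$ *admissible* for a method if the method is non-adaptive or all the pairs have the same $\ell$.

Let $\theta\mapsto\phi_\theta$ be a linear map from $\mathbb R^q$ to smooth square-integrable functions. For a configuration of nodes $\mathbf z=(z_1,\dots,z_N)$, let $\Lambda_{\mathbf z}\theta$ list the values of $\phi_\theta$ at the nodes, together with its gradients in the case of gradient runs. For inexact values, $\theta$ includes $N$ coordinates $\zeta_1,\dots,\zeta_N$ that do not enter $\phi_\theta$, and $\Lambda_{\mathbf z}\theta=(\phi_\theta(z_j)+\zeta_j)_j$. Define

$$\tau_{\ell,i}(\mathbf z)=\max\{|\langle b_{\ell,i},\phi_\theta\rangle|:\ \Lambda_{\mathbf z}\theta=0,\ \|\theta\|\le1\}.$$

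We say that $\mathbf z$ is *$T$-blind* if $\tau_{\ell,i}(\mathbf z)\ge T$ for some pair in $\mathcal S$.

**Lemma 4.** *Let $\mathcal S$ be admissible and $T>0$. Assume that every configuration is $T$-blind, or that the method is non-adaptive and its nodes are $T$-blind with probability at least $1/2$.*

*Then there are $R\ge1$, depending only on $q$ and $|\mathcal S|$, and $\lambda_0>0$, independent of $\sigma$, with the following property. For $0<\lambda\le\lambda_0$, there exist $(\ell,i)\in\mathcal S$ and $\theta$ with $\|\theta\|\le R$ such that the model $g=\sigma(\ell+\lambda\phi_\theta)$ satisfies*

$$\mathbb P\big(|\widehat\eta_i-\eta_i(g)|\ge\lambda T/4\big)\ge\frac1{8|\mathcal S|}.$$

*For inexact values, the errors are $\varepsilon_j=\sigma\lambda\zeta_j$.*

*Proof.* Draw $\theta\sim\mathcal N(0,I_q)$ independently of the seed, and run the method on this model. Given the seed and the past outputs, the next node is fixed and the next output is a known affine function of $\theta$. By induction, conditionally on the seed and all the outputs, $\theta$ is Gaussian with covariance the orthogonal projector on $\ker\Lambda_{\mathbf z}$. Thus $\langle b_{\ell,i},\phi_\theta\rangle$ is conditionally Gaussian with standard deviation $\tau_{\ell,i}(\mathbf z)$, while $\widehat\eta$ is fixed.

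By admissibility, the law of $\mathbf z$ does not depend on the pair. Hence one pair satisfies $\mathbb P(\tau_{\ell,i}\ge T)\ge1/(2|\mathcal S|)$. A Gaussian variable with standard deviation at least $T$ avoids any given interval of length $T$ with probability at least $1/2$. Therefore

$$\mathbb P\big(|\widehat\eta_i-\eta_i(\ell)-\lambda\langle b_{\ell,i},\phi_\theta\rangle|\ge\lambda T/2\big)\ge\frac1{4|\mathcal S|}.$$

Choose $R$ such that $\mathbb P(\|\theta\|>R)\le1/(8|\mathcal S|)$. We have $\eta(g)=\eta(\ell+\lambda\phi_\theta)$. For $\|\theta\|\le R$ and $\lambda$ small, the remainder in (9) is at most $\lambda T/4$. Fubini's theorem then gives a suitable fixed $\theta$. ∎

**Lemma 5.** *Suppose that the hypotheses of Lemma 4 hold when $\theta$ is the coordinate vector of $\phi_\theta$ in an orthonormal basis of $\mathcal P_m$, with $T$ independent of $\sigma$. Then the method is limited to the rate $a^{-(m-1)/2}$ by degree $m$.*

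*Proof.* Take $\lambda=\kappa\sigma^{m-1}$, with a small constant $\kappa\le\lambda_0$. Then $F(y)=\ell(y)+\kappa\sigma^m\phi_\theta(y/\sigma)$. The coefficients of $F-\ell$ are at most $C_{\sup}\kappa$ in absolute value. Hence $f\in\mathcal P_m\cap\mathcal F_m(K)$ for a fixed $K$. ∎

### B.2 Gradients and samples

In this subsection, $\mathcal S$ is a single pair with $b=b_{\ell,i}\ne0$. It exists by Lemma 3 and is admissible for every method.

**Proof of Remark 1.** It suffices to treat gradient runs, from which the other kinds can be simulated. Take $N+1$ smooth functions $\phi_k$ with disjoint compact supports and $\langle b,\phi_k\rangle=1$. Let $\phi_\theta=\sum_k\theta_k\phi_k$. One support contains no node, so every configuration is $1$-blind. Apply Lemma 4 with $\lambda=\sigma^s$. The functions $F=\ell+\sigma^{s+1}\phi_\theta(\cdot/\sigma)$ give models in a fixed $\mathcal F_s(K)$. ∎

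**Proof of Proposition 1, part 2.** Since $N<\dim\mathcal P_{r-1}$, some $\psi\in\mathcal P_{r-1}$ of norm 1 vanishes at all the nodes. Then $\phi=b\psi^2\in\mathcal P_{2r-1}$ vanishes there, together with its gradient. By compactness of the unit sphere of $\mathcal P_{r-1}$,

$$\langle b,\phi\rangle=\|b\psi\|^2\ge C_{\inf},\qquad\|\phi\|\le C_{\sup},$$

with constants independent of the nodes. Lemma 5 applies with $m=2r-1$. ∎

**Proof of Proposition 4, part 2.** On $\mathcal P_s$, consider the non-zero functional $\langle b,\cdot\rangle$, followed by the evaluations at $z_1,\dots,z_N$. For $j\le N<\dim\mathcal P_s$, the first $j$ functionals annihilate a non-zero polynomial, and this polynomial almost surely does not vanish at $z_j$.

The $N+1$ functionals are thus almost surely linearly independent, so $\tau_{\ell,i}(\mathbf z)>0$ almost surely. The law of $\mathbf z$ does not depend on $\sigma$. Hence, for a fixed $T>0$, the nodes are $T$-blind with probability at least $1/2$. Lemma 5 applies with $m=s$. ∎

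### B.3 Exact values

From now on, $\mathcal S$ is an admissible set of $p-d$ pairs whose forms $b_1,\dots,b_{p-d}$ are linearly independent. It is given by Lemma 3 if $d=0$, and by Assumption 1 if $d=1$. Let

$$J=\sum_kb_k\mathcal P_{r-1}\subset\mathcal P_r .$$

Choose orthonormal coordinates in which the $b_k$ span the same space as $z_{d+1},\dots,z_p$. Then $J$ is spanned by the monomials of degree at most $r$ that contain one of these variables. Consequently,

$$\dim J=\binom{p+r}r-1-dr,\qquad \dim\mathcal P_r-\dim(J+\mathcal P_{r-1})=d.\tag{10}$$

**Proof of Proposition 2, part 2.** Since $N<\dim J$, some $\psi\in J$ of norm 1 vanishes at the nodes. Write $\psi=\sum_kb_k\psi_k$, with $\psi_k\in\mathcal P_{r-1}$ and $\|\psi_k\|\le C_{\sup}$. Then

$$\sum_k\langle b_k,\psi\psi_k\rangle=\|\psi\|^2=1,$$

so one term is at least $1/p$. The polynomial $\psi\psi_k\in\mathcal P_{2r-1}$ vanishes at the nodes, and its norm is bounded independently of them. Lemma 5 applies with $m=2r-1$. ∎

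For part 3, let $t\geq1$ be an integer and set $\phi_\theta=t\psi'+\psi''$. Here $\theta$ lists the orthonormal coordinates of $\psi'\in\mathcal P_{2r}$ and $\psi''\in\mathcal H_{2r+1}$.

**Lemma 6.** *If $N<\dim J+\binom{p+r-3}{r-1}$, then for every $T$ there is $t$ such that all configurations are $T$-blind.*

*Proof.* Suppose not. Then there are $T$ and configurations $\mathbf z^t$, for $t=1,2,\dots$, with the following property. If $\phi=\phi'+\phi''\in\mathcal P_{2r}\oplus\mathcal H_{2r+1}$ vanishes on $\mathbf z^t$, then

$$|\langle b_k,\phi\rangle|\le T\big(\|\phi'\|/t+\|\phi''\|\big)\quad\text{for all }k.\tag{11}$$

*Step 1: passing to the limit.* Choose subspaces $U_t\subset\mathcal P_{r+1}$ of codimension $N$ whose elements vanish on $\mathbf z^t$. By compactness of the Grassmannian, a subsequence converges to a subspace $U$ of codimension $N$.

Let $\mathcal P_jU$ denote the span of the products of elements of $\mathcal P_j$ and $U$. Along the subsequence, every $\phi\in\mathcal P_rU$ is a limit of polynomials $\phi_t\in\mathcal P_{2r+1}$ vanishing on $\mathbf z^t$. If $\deg\phi\le2r$, then $\phi_t''\to0$, and (11) gives $\langle b_k,\phi\rangle=0$ for all $k$.

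This applies to the product of an element of $\mathcal P_{r-1}$ with an element of $\mathcal P_1U$ of degree at most $r+1$. Hence

$$(\mathcal P_1U)\cap\mathcal P_{r+1}\ \perp\ J.\tag{12}$$

In particular, $U\subset J^\perp\oplus\mathcal H_{r+1}$, where $J^\perp$ is the orthogonal complement of $J$ in $\mathcal P_r$. The codimension of $U$ in this space is $\nu=N-\dim J$. So $U\cap\mathcal H_{r+1}$ has codimension at most $\nu$ in $\mathcal H_{r+1}$.

*Step 2: a commutator.* In this step, $z_1$ and $z_2$ denote the first two coordinates. The operators $z_l-\partial_l$ map $\mathcal H_r$ into $\mathcal H_{r+1}$. Thus

$$V=\{w\in\mathcal H_r:\ (z_1-\partial_1)w\in U,\ (z_2-\partial_2)w\in U\}$$

has codimension at most $2\nu$ in $\mathcal H_r$.

The generator of rotations $\Omega=z_2\partial_1-z_1\partial_2$ is a skew-symmetric operator on $\mathcal H_r$. For $w\in V$,

$$\Omega w=z_1(z_2-\partial_2)w-z_2(z_1-\partial_1)w\in\mathcal P_1U.$$

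By (12), $\Omega V\subset\mathcal H_r\cap J^\perp$, and this space has dimension $d\le1$ by (10). So the rank of $\Omega$ on $\mathcal H_r$ is at most $2\nu+1$. Being even, it is at most $2\nu$.

Taking leading parts identifies $\mathcal H_r$ with the homogeneous polynomials of degree $r$, and this identification commutes with $\Omega$. Consider the polynomials $(z_1\pm\mathrm iz_2)^j\pi$, where $1\le j\le r$ and $\pi$ is a monomial of degree $r-j$ in the other coordinates. They are linearly independent eigenvectors of $\Omega$ with non-zero eigenvalues, and there are $2\binom{p+r-3}{r-1}$ of them. Hence $\nu\ge\binom{p+r-3}{r-1}$, a contradiction. ∎

**Proof of Proposition 2, part 3.** Suppose that the bound fails. Fix $T$, take $t$ from Lemma 6, and apply Lemma 4 with $\lambda=\sigma^{2r}$. The radius $R$ does not depend on $T$. The resulting model is given by

$$F(y)=\ell(y)+\sigma^{2r+1}(t\psi'+\psi'')(y/\sigma).$$

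Once $t\sigma\le1$, its coefficients are bounded independently of $T$. Its gradient at $0$ tends to that of $\ell$ as $\sigma\to0$. Thus, for small $\sigma$, we have $f\in\mathcal F_{2r}(K)$ with $K$ independent of $T$.

The error is at least $T\sigma^{2r}/4$ with probability at least $1/(8p)$. Since $T$ is arbitrary, the method does not have order $2r$. ∎

### B.4 Inexact values

We keep $\mathcal S$ and $J$. Let $Q$ be the space of homogeneous polynomials of degree $r$ in $J$. Its dimension is $\binom{p+r-1}r-d$. The following lemma adapts Möller's parity argument.

**Lemma 7.** *If $E\subset\mathbb R^p$ has fewer than $2\dim Q$ points, then some $\phi\in\mathcal P_{2r}$ vanishes on $E$ and satisfies $\langle b_k,\phi\rangle\ne0$ for some $k$.*

*Proof.* Choose a linear form $\xi$ with no zero on $E\setminus\{0\}$. By counting dimensions, there is a non-zero pair $(w,w')\in Q^2$ such that $w+\xi w'$ vanishes on $E$.

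If $w\ne0$, let $\psi=w+\xi w'$. Since $\xi w'w$ is odd, $\langle\psi,w\rangle=\|w\|^2>0$. If $w=0$, then $w'$ vanishes on $E\setminus\{0\}$ and at $0$, and we let $\psi=w'$.

In both cases, $\psi\in\mathcal P_{r+1}$ vanishes on $E$ and is not orthogonal to $J$. By definition of $J$, the product of $\psi$ with some element of $\mathcal P_{r-1}$ has the required properties. ∎

**Proof of Proposition 3, part 2.** Suppose that $N<2\dim Q$, and fix $T>0$.

*Step 1: nodes in a ball.* For each $\rho\ge1$, there is $W(\rho)<\infty$ with the following property. Given at most $N$ points in $\overline B(0,\rho)$, some $\phi\in\mathcal P_{2r}$ satisfies

$$\|\phi\|\le W(\rho),\qquad|\phi|<1\text{ at these points},\qquad\max_k|\langle b_k,\phi\rangle|\ge2T.\tag{13}$$

Indeed, for each configuration, a multiple of the polynomial of Lemma 7 satisfies the last two conditions. It still does so for nearby configurations. By compactness, finitely many polynomials suffice.

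*Step 2: arbitrary nodes.* Let $\chi:\mathbb R^p\to[0,1]$ be smooth, supported in $B(0,1)$ and equal to 1 on $B(0,1/2)$. Write $\chi_\rho=\chi(\cdot/\rho)$.

Define $1=\rho_0<\rho_1<\dots<\rho_{N+1}$ successively. We take $\rho_l\ge W(\rho_{l-1})$ so large that

$$|\langle b_k,(1-\chi_{\rho_l})\phi\rangle|\le T$$

for all $k$ and all $\phi\in\mathcal P_{2r}$ with $\|\phi\|\le W(\rho_{l-1})$. Let

$$\phi_\theta=\sum_{l=1}^{N+1}\rho_l\,\chi_{\rho_l}\psi_l,$$

where $\theta$ lists the orthonormal coordinates of $\psi_1,\dots,\psi_{N+1}\in\mathcal P_{2r}$, followed by $\zeta_1,\dots,\zeta_N$. The dimension of $\theta$ does not depend on $T$.

Given $N$ nodes, one of the shells $\{\rho_{l-1}<\|z\|\le\rho_l\}$ contains none of them. Take $\phi$ from (13) for the nodes in $\overline B(0,\rho_{l-1})$. Set $\psi_l=\phi/\rho_l$, set the other polynomials to zero, and let $\zeta_j=-\phi_\theta(z_j)$.

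The function $\phi_\theta=\chi_{\rho_l}\phi$ is bounded by 1 at the inner nodes and vanishes at the outer ones. Hence

$$\Lambda_{\mathbf z}\theta=0,\qquad\|\theta\|^2\le N+1,\qquad\max_k|\langle b_k,\phi_\theta\rangle|\ge T.$$

So every configuration is $T/\sqrt{N+1}$-blind.

*Step 3: conclusion.* Apply Lemma 4 with $\lambda=\sigma^{2r}/R$, where $R$ does not depend on $T$. The errors satisfy $|\varepsilon_j|=\sigma\lambda|\zeta_j|\le\sigma^{2r+1}$, as required.

Let $0\le j\le2r+1$ and $\rho\geq 1$. By Leibniz's rule, the derivatives of order $j$ of $\rho\chi_\rho\psi$ are bounded by $C_{\sup}\rho^{2r+1-j}\|\psi\|$ for $\psi\in\mathcal P_{2r}$. Those of $F-\ell=\sigma\lambda\phi_\theta(\cdot/\sigma)$ are therefore bounded on $\mathbb R^p$ by

$$C_{\sup}(\sigma\rho_{N+1})^{2r+1-j},$$

with $C_{\sup}$ independent of $T$. Thus, for small $\sigma$, we have $f\in\mathcal F_{2r}(K)$ with $K$ independent of $T$.

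The error is at least $T\sigma^{2r}/(4R\sqrt{N+1})$ with probability at least $1/(8p)$. Since $T$ is arbitrary, the method does not have order $2r$. ∎
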